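# Exact Error Bounds and Optimal Time Steps for Distributed Bayesian Filtering in Dynamic Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely $N$ sensing agents that communicate once per time step can track the joint likelihood function of the centralized Bayesian filter. The network is strongly connected over every $b$ steps, and each log-likelihood changes by at most $\Delta\theta_L$ in a step of size $\Delta$. For the Distributed Bayesian Filtering (DBF) algorithm, with doubly stochastic weights that satisfy a cut condition with constant $\gamma$, we determine the worst-case $L_1$ error exactly at every time instant. The largest step that guarantees a steady-state error $\delta\le1$ has order $\gamma\delta/(bN^3\theta_L)$, whereas the original closed-form guarantee scales as $N^{-9/2}$. Over all algorithms, the largest such step is exactly $4\operatorname{artanh}(\delta/2)/(bN(N-1)\theta_L)$. A filter that pools likelihoods with generic weights attains one quarter of this limit with one density and $N$ scalars per message. With $m$ times this message size it attains a fraction $1-O(m^{-1/2})$, uniformly in $N$. This filter needs agent labels, additional memory and exact arithmetic, but no doubly stochastic weights. A quantized version is given for finite grids.

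## 1. Introduction

Sensing agents that track a common target, as in surveillance or environmental monitoring, must fuse their measurements while the target moves. Information crosses the network one link at a time, so the accuracy of the fusion depends on how often the agents sample and communicate. This paper determines the largest time step that guarantees a prescribed accuracy.

Distributed filters that exchange whole probability density functions (pdfs) fall into two categories. Those in the first run many consensus iterations between measurements (Hlinka et al., 2012; Battistelli and Chisci, 2014). Those in the second communicate once per measurement. They include the filter of Kayaalp et al. (2022) for hidden Markov models and the DBF algorithm of Bandyopadhyay and Chung (2018). The latter combines the logarithmic opinion pool (LogOP) with dynamic average consensus (Zhu and Martínez, 2010; Kia et al., 2019).

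The main theorem of Bandyopadhyay and Chung bounds the steady-state $L_1$ error of the estimated joint likelihood by $\delta$ when

$$\Delta=\frac{(1-\sigma_m)\log(1+\delta)}{2bN(N-1)\sqrt N\,\theta_L}.\tag{1}$$

Here $\sigma_m$ is the largest second singular value of a product of $b(N-1)$ consecutive weight matrices. With their closed-form bound on $\sigma_m$, the step (1) has order $\gamma\delta/(bN^{9/2}\theta_L)$.

Two other lines of work bear on this result. The first concerns time-varying averaging. Nedić et al. (2009) proved a variance contraction of $1-\gamma/(2N^2)$ per $b$ steps and showed that its order is tight. Inserted in our error formula, their estimate gives a step of order $\gamma\delta/(bN^3\theta_L\log N)$. Mixing bounds without the logarithm are known for lazy reversible chains (Sauerwald and Zanetti, 2019; Shimizu and Shiraga, 2021). These results do not identify the worst network or the exact error.

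The second line concerns random linear network coding (Ho et al., 2006), which delivers $N$ long messages to all agents of an always connected network in $O(N)$ steps (Haeupler, 2011; Haeupler and Karger, 2011). Kaswan and Ulukus (2022) apply it to periodic snapshots to bound the age of information in gossip networks. Applied to likelihoods, these ideas give a step of order $N^{-2}$ with an unspecified constant. However, waiting for a complete snapshot loses a factor of about two even with unlimited bandwidth.

This paper gives three results under the bounded likelihood ratio assumption of Bandyopadhyay and Chung.

1. Theorem 5 gives the exact worst-case error of the DBF algorithm for every $N$ and every time instant, under a weaker condition on the weights. Among all time-varying directed networks that meet this condition, a path is the worst. The resulting step size is necessary and sufficient.
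2. Theorem 6 gives the exact minimax error over all algorithms.
3. Theorem 8 approaches this minimax value within any fixed factor greater than one, using a number of pdfs per message that does not depend on $N$. It rests on a bound for how many likelihoods are decoded *before* a snapshot is complete.

Section 2 states the problem, and Section 3 collects lemmas on the LogOP and on averaging. Section 4 presents the algorithms and theorems. Section 5 evaluates the bounds, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. The state space $\mathcal X$ is a closed subset of a Euclidean space with Lebesgue measure $\mu$, and $D_{L_1}(\mathcal P,\mathcal Q)=\int|\mathcal P-\mathcal Q|\,d\mu$. The total variation distance is half of this. Our upper bounds also hold on a finite grid with counting measure. Our lower bounds use $\mathcal X=[0,1]$. We write $e_j$ for a unit vector and $\mathbf 1_S$ for an indicator vector.

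### 2.1 Measurement Models and Bayesian Filtering

At time $k\ge1$, the measurement of agent $j$ defines a normalized likelihood function $\mathcal L_k^j$, which is a pdf on $\mathcal X$. For conditionally independent measurements, the centralized filter multiplies its prior by the pdf $\mathcal L_k^C\propto\prod_j\mathcal L_k^j$. The target dynamics enter only through the following assumption, in which $\epsilon=\Delta\theta_L>0$.

**Assumption 1.** The pdfs $\mathcal L_k^j$ are strictly positive, and $\prod_j\mathcal L_k^j$ is integrable. For a constant $\mathfrak D_1\in[0,\infty)$, all $j,l\in\mathcal V$ and all $k\ge2$,

$$\left|\log\frac{\mathcal L_k^j}{\mathcal L_{k-1}^j}\right|\le\epsilon,\qquad \left|\log\frac{\mathcal L_1^j}{\mathcal L_1^l}\right|\le\frac{\mathfrak D_1}{2}\qquad\text{on }\mathcal X .$$

These are the conditions on the likelihoods behind (1).

### 2.2 Problem Statement

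At time $k$, each agent obtains its own likelihood and receives the messages that its current in-neighbors composed at time $k-1$. Agent $i$ then outputs a pdf $\mathcal T_k^i$. An *algorithm* is any rule of this form, possibly randomized.

The *worst-case error* at time $k$ is the supremum of $D_{L_1}(\mathcal T_k^i,\mathcal L_k^C)$ over agents, state spaces, admissible likelihoods and admissible networks. For a randomized algorithm we use the expected distance. A step $\Delta$ is *feasible* for accuracy $\delta\in(0,2)$ if the upper limit of the worst-case error as $k\to\infty$ is at most $\delta$. We seek the largest feasible step.

### 2.3 Communication Network Topology

The directed graph $\mathcal G_k$ contains $(i,j)$ if $i$ receives from $j$ at time $k$.

**Assumption 2.** The union of any $b$ consecutive graphs is strongly connected.

The DBF algorithm also uses nonnegative matrices $\mathcal A_k$, where $\mathcal A_k[i,j]>0$ only if $i=j$ or $(i,j)\in\mathcal G_k$. Put $\Phi_{k,t}=\mathcal A_k\mathcal A_{k-1}\cdots\mathcal A_{k-t+1}$ and $\Phi_{k,0}=I$.

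**Assumption 3.** Each $\mathcal A_k$ is doubly stochastic. For some $\gamma\in(0,\frac12)$, every product $W=\Phi_{k,b}$ satisfies

$$\sum_{i\in S,\ j\notin S'}W[i,j]\ge\gamma\qquad\text{whenever }1\le|S|=|S'|\le N-1.\tag{2}$$

Condition (2) bounds from below a measure of full indecomposability (Hartfiel, 1975).

**Remark 1.** Suppose that Assumption 2 holds and that the $\mathcal A_k$ are doubly stochastic and positive on the diagonal and on all links. Then each of the following implies (2).

(a) *Every positive entry of $W$ is at least $\gamma$*, as in Bandyopadhyay and Chung (2018). If $S\ne S'$, use a diagonal entry indexed by $S\setminus S'$. If $S=S'$, use a link across the cut.

(b) *Every positive entry of each $\mathcal A_k$ is at least $\gamma$*, as in Nedić et al. (2009). Let $A$ be the leftmost factor of $W$ with a positive entry in $S\times S^c$. The factors to its left fix $\mathbf 1_S^\top$. The argument in (a) gives $\mathbf 1_S^\top A\mathbf 1_{S''}\le|S|-\gamma$ whenever $|S''|=|S|$. By the Birkhoff–von Neumann theorem, the remaining factors map $\mathbf 1_{S'}$ to a convex combination of such vectors $\mathbf 1_{S''}$.

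## 3. Logarithmic Opinion Pool and Convergence

The LogOP of pdfs $\mathcal P_\alpha$, with nonnegative weights $w_\alpha$ summing to one, is the pdf proportional to $\prod_\alpha\mathcal P_\alpha^{w_\alpha}$. It exists by Hölder's inequality. It is linear in the log-densities up to additive constants, and such constants do not affect Hilbert's projective distance

$$d_H(\mathcal P,\mathcal Q)=\operatorname{osc}\log(\mathcal P/\mathcal Q),\qquad \operatorname{osc}f=\sup f-\inf f .$$

The lemmas of this section are proved in the Appendix.

**Lemma 1** (Cohen and Fausti, 2023). *For strictly positive pdfs, $D_{L_1}(\mathcal P,\mathcal Q)\le2\tanh\big(d_H(\mathcal P,\mathcal Q)/4\big)$.*

The next lemma supplies test likelihoods for the lower bounds.

**Lemma 2.** *Fix $w_1,\dots,w_n>0$ and numbers $a_s^j(c)$, for $j\in\mathcal V$, $s\le k$ and $c\le n$, such that*

$$|a_s^j(c)-a_{s-1}^j(c)|\le\epsilon,\qquad |a_1^j(c)-a_1^l(c)|\le\mathfrak D_1/2 .$$

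*For large $Z$, take disjoint intervals $I_c\subset[0,1]$ of lengths $w_cZ^{-3/2}$. Let $\mathcal L_s^j$ be the pdf that equals $Ze^{a_s^j(c)}$ on $I_c$ and is constant elsewhere, and let $\mathcal L_s^j=\mathcal L_k^j$ for $s>k$. Then Assumption 1 holds for all large $Z$.*

*Moreover, let real exponents $\beta_s^j$ sum to $N$. As $Z\to\infty$, the masses of $I_1,\dots,I_n$ under the pdf proportional to $\prod_{j,s\le k}(\mathcal L_s^j)^{\beta_s^j}$ converge to the probability vector proportional to $w_c\exp\sum_{j,s}\beta_s^ja_s^j(c)$.*

**Definition 1.** Let $P$ be the tridiagonal doubly stochastic $N\times N$ matrix with $P[j,j+1]=P[j+1,j]=\gamma$. The *slow path for time $k$* has the links of the path and $\mathcal A_s=P$ when $s\equiv k+1\pmod b$. At other times it has no links and $\mathcal A_s=I$. Put

$$\rho_{k,t}^i=\sum_j\big|N\Phi_{k,t}[i,j]-1\big|,\qquad R_n=\sum_j\big|NP^n[1,j]-1\big|,\qquad\Gamma=\sum_{n\ge0}R_n .$$

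**Lemma 3.** *Under Assumption 3, $\rho_{k,t}^i\le R_{\lfloor t/b\rfloor}$ for all $i$ and $0\le t<k$. The slow path for time $k$ satisfies Assumptions 2 and 3, and it gives equality for $i=1$ and all these $t$ simultaneously.*

The proof uses the curve of sorted partial sums introduced by Lovász and Simonovits (1990). Fill and Kahn (2013) use majorization for the opposite problem of finding the fastest chain on a path.

**Lemma 4.** *Let $\lambda=1-4\gamma\sin^2\frac{\pi}{2N}$. Then $R_n\le4N\lambda^n$, and*

$$\frac{N\lfloor N^2/4\rfloor}{2\gamma}\le\Gamma\le\frac{N\lfloor N^2/4\rfloor}{\gamma}.\tag{3}$$

## 4. Distributed Bayesian Filtering Algorithms

We begin with the unmodified DBF algorithm. Only the fusion step is displayed, since each agent then uses $\mathcal T_k^i$ as the likelihood in an ordinary Bayesian filter.

> **Algorithm 1** (DBF; Bandyopadhyay and Chung, 2018). Agent $i$ at time $k$:
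> 1. If $k=1$, set $\mathcal U_1^i=\mathcal L_1^i$. Otherwise set $\mathcal U_k^i\propto(\mathcal L_k^i/\mathcal L_{k-1}^i)\prod_j(\mathcal U_{k-1}^j)^{\mathcal A_k[i,j]}$.
> 2. Output $\mathcal T_k^i\propto(\mathcal U_k^i)^N$, and use $\mathcal U_k^i$ as the next message.

**Theorem 5.** *Let the agents run Algorithm 1.*

*(i) For any fixed sequence of doubly stochastic weights, the supremum of $D_{L_1}(\mathcal T_k^i,\mathcal L_k^C)$ under Assumption 1 equals*

$$2\tanh\Big(\frac\epsilon2\sum_{t=0}^{k-2}\rho_{k,t}^i+\frac{\mathfrak D_1}8\rho_{k,k-1}^i\Big).\tag{4}$$

*(ii) Under Assumptions 1–3, the worst-case error at time $k$ equals*

$$E_k=2\tanh\Big(\frac\epsilon2\sum_{t=0}^{k-2}R_{\lfloor t/b\rfloor}+\frac{\mathfrak D_1}8R_{\lfloor(k-1)/b\rfloor}\Big).\tag{5}$$

*(iii) Under Assumptions 1–3, a step $\Delta$ is feasible for accuracy $\delta$ if and only if*

$$\Delta\le\Delta_{\rm DBF}:=\frac{2\operatorname{artanh}(\delta/2)}{b\,\Gamma\,\theta_L}.\tag{6}$$

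*In particular, $\Delta=4\gamma\delta/(bN^3\theta_L)$ is feasible. For any feasible step and any $\eta>0$, we have $E_k\le(1+\eta)\delta$ whenever*

$$k\ge\kappa:=1+b\left\lceil\frac{N^2}{4\gamma}\log\max\Big\{1,\frac{N\mathfrak D_1}{\eta\delta}\Big\}\right\rceil .$$

*Proof.* **Step 1.** We first bound the error for a fixed network. By induction, each $\mathcal U_k^i$ is within a bounded factor of every $\mathcal L_1^j$, so all normalizing integrals are finite.

Write $\ell_k^j=\log\mathcal L_k^j$, $d_k^j=\ell_k^j-\ell_{k-1}^j$ and $u_k^j=\log\mathcal U_k^j$. Up to additive constants, the vectors of these functions satisfy $u_1=\ell_1$ and $u_k=\mathcal A_ku_{k-1}+d_k$. Hence

$$u_k=\Phi_{k,k-1}\ell_1+\sum_{t=0}^{k-2}\Phi_{k,t}d_{k-t}.\tag{7}$$

With $c_t^j=N\Phi_{k,t}[i,j]-1$, this gives

$$\log\frac{\mathcal T_k^i}{\mathcal L_k^C}=\sum_jc_{k-1}^j\ell_1^j+\sum_{t=0}^{k-2}\sum_jc_t^jd_{k-t}^j+\text{const}.\tag{8}$$

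Each $d_s^j$ has oscillation at most $2\epsilon$. Since $\sum_jc_{k-1}^j=0$, the first sum in (8) is $\rho_{k,k-1}^i/2$ times a convex combination of differences $\ell_1^j-\ell_1^l$. Each such difference has oscillation at most $\mathfrak D_1$. Therefore

$$d_H(\mathcal T_k^i,\mathcal L_k^C)\le h:=2\epsilon\sum_{t=0}^{k-2}\rho_{k,t}^i+\frac{\mathfrak D_1}2\rho_{k,k-1}^i ,$$

and Lemma 1 shows that (4) is an upper bound.

**Step 2.** We show that this bound is sharp. Apply Lemma 2 with $n=2$, $a_s^j(2)=-a_s^j(1)$, and

$$a_1^j(1)=\tfrac{\mathfrak D_1}4\operatorname{sgn}c_{k-1}^j,\qquad a_{k-t}^j(1)-a_{k-t-1}^j(1)=\epsilon\operatorname{sgn}c_t^j\quad(0\le t\le k-2).$$

By (7), both $\mathcal T_k^i$ and $\mathcal L_k^C$ are normalized products of likelihoods with exponents summing to $N$. Choose $w_1/w_2$ so that the limiting odds of $I_1$ against $I_2$ under $\mathcal L_k^C$ are $e^{-h/2}$. By (8), the limiting odds under $\mathcal T_k^i$ are $e^{h/2}$. The two masses of $I_1$ thus differ by $\tanh(h/4)$ in the limit. The $L_1$ distance is at least twice this difference, which proves (i).

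**Step 3.** Expression (4) is nondecreasing in each $\rho_{k,t}^i$, so Lemma 3 gives (ii). By Lemma 4, $E_k\to2\tanh(\epsilon b\Gamma/2)$, which gives (6). The explicit feasible step follows from $\Gamma\le N^3/(4\gamma)$ and $\operatorname{artanh}x\ge x$.

Finally, let $\Delta$ be feasible and put $n=\lfloor(k-1)/b\rfloor$. Since $\tanh$ is 1-Lipschitz and $\sin\frac\pi{2N}\ge\frac1N$,

$$E_k\le\delta+\tfrac14\mathfrak D_1R_n\le\delta+N\mathfrak D_1e^{-4\gamma n/N^2}.$$

The last term is at most $\eta\delta$ for $k\ge\kappa$. ∎

**Remark 2.** For $\gamma\le1/3$, the slow path meets both conditions of Remark 1. Hence (5) and (6) are then also exact under the original hypotheses of Bandyopadhyay and Chung. Part (i) also contains their network-dependent steady-state bound. Indeed, the Cauchy–Schwarz inequality gives $\rho_{k,t}^i\le N^{3/2}\sigma_m^{\lfloor t/(b(N-1))\rfloor}$. At the step (1), the upper limit of (4) is therefore at most $\frac12\log(1+\delta)<\delta/2$.

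### 4.1 The Limit for All Algorithms

We now drop Assumption 3 and allow messages of any size. Put

$$L=b(N-1),\qquad M=\frac{\epsilon\,bN(N-1)}2 .$$

Suppose that agent $i$ outputs $\mathcal T_k^i\propto\prod_j\mathcal L_{k-\tau_j}^j$. We call $\tau_j$ the *age* of the $j$th factor. Assumption 1 gives $d_H(\mathcal T_k^i,\mathcal L_k^C)\le2\epsilon\sum_j\tau_j$, and so

$$D_{L_1}(\mathcal T_k^i,\mathcal L_k^C)\le2\tanh\Big(\frac\epsilon2\sum_j\tau_j\Big).\tag{9}$$

**Theorem 6.** *Under Assumptions 1 and 2, for every $k\ge1+L$, the smallest worst-case error of any algorithm is $2\tanh(M/2)$. Hence a step is feasible for some algorithm if and only if*

$$\Delta\le\Delta_{\rm opt}:=\frac{4\operatorname{artanh}(\delta/2)}{bN(N-1)\theta_L}.\tag{10}$$

*The lower bound remains valid if Assumption 3 holds and the agents know the network in advance.*

*Proof.* **Step 1.** The upper bound uses the standard flooding argument (Kuhn et al., 2010). Each agent forwards the newest time-stamped likelihood that it holds for every agent. Let $V_n$ be the set of agents whose information at time $k-nb$ reaches $i$ by time $k$. Then $V_0=\{i\}$, and Assumption 2 gives $V_{n+1}\supsetneq V_n$ unless $V_n=\mathcal V$. The sorted ages are thus at most $0,b,\dots,(N-1)b$, and (9) gives the bound $2\tanh(M/2)$.

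**Step 2.** For the lower bound, take the slow path for time $k$. The output $\mathcal T_k^1$ can depend on $\mathcal L_s^j$ only if $s\le k-(j-1)b$.

Fix a rational $p\in(0,1)$ and an integer $n$ such that $pn$ is an integer. For each $B\subset\{1,\dots,n\}$ of size $pn$, apply Lemma 2 with $w_c=1$, the same intervals for all $B$, and

$$a_s^j(c)=\pm\epsilon\max\{0,\ s-k+(j-1)b\}.$$

The sign is positive exactly when $c\in B$. All $a_1^j(c)$ vanish because $k\ge1+L$. The likelihoods that can influence $\mathcal T_k^1$ do not depend on $B$, so neither does the law of $\mathcal T_k^1$.

Let $B$ be uniformly random and put $I_B=\bigcup_{c\in B}I_c$. The expected mass of $I_B$ under $\mathcal T_k^1$ is at most $p$. Since $\sum_ja_k^j(c)=\pm M$, its mass under $\mathcal L_k^C$ tends, as $Z\to\infty$, to

$$p'=\frac{pe^M}{pe^M+(1-p)e^{-M}} .$$

The worst-case error is therefore at least $2(p'-p)$. Letting $p\to1/(1+e^M)$ gives $2\tanh(M/2)$. ∎

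### 4.2 Pooling with Generic Weights

Flooding sends $N$ pdfs per message. Algorithm 1 sends one, but by (3), (6) and (10) it loses a factor of order $N/\gamma$ in the step size. We now remove this loss.

Fix integers $g,r\ge1$ and put $T=\lceil L/g\rceil$. A *session* starts at each time $s=1,1+T,1+2T,\dots$ and communicates at times $s+1,\dots,s+L$. At most $\lceil L/T\rceil\le g$ sessions communicate at once.

A *packet* of session $s$ consists of a nonzero header $y\in[0,\infty)^N$ and the pdf

$$\mathcal Q\propto\prod_j(\mathcal L_s^j)^{y_j/|y|},\qquad |y|=\sum_jy_j .$$

Packets $(y_\alpha,\mathcal Q_\alpha)$ are *combined* with positive coefficients $\xi_\alpha$ by forming the header $y=\sum_\alpha\xi_\alpha y_\alpha$ and the LogOP with weights $\xi_\alpha|y_\alpha|/|y|$. The result is again a packet.

An agent *decodes* $j$ when $e_j$ lies in the span of its headers. If $e_j=\sum_\alpha\beta_\alpha y_\alpha$, then it recovers $\mathcal L_s^j\propto\prod_\alpha\mathcal Q_\alpha^{\beta_\alpha|y_\alpha|}$.

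The coefficients come from a finite table $\xi$ that is reused in every session. The table has one entry for each agent, step of the session, outgoing packet and possible label of a stored packet. A stored packet is labeled either as the agent's initial packet or by its sender, step and index.

> **Algorithm 2** (Generic-weight DBF). Agent $i$ at time $k$:
> 1. Store the packets received, and decode every likelihood that can be decoded.
> 2. If a session starts at time $k$, store the packet $(e_i,\mathcal L_k^i)$ for it.
> 3. If $k\le L$, output $\mathcal L_k^i$. Otherwise output the normalized product of $\mathcal L_k^i$ and the newest decoded likelihood of each other agent.
> 4. For each session that communicates at time $k+1$, form $r$ combinations of all its stored packets, using $\xi$. These form the next message.

The next lemma concerns only the headers, so it makes sense over any field. Its proof follows a single projection through the network, an idea due to Haeupler (2011). In place of his union bound we count transcendence degree, which controls partial decoding.

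**Lemma 7.** *Let the entries of $\xi$ lie in a field $\mathbb F$ and be algebraically independent over its prime field $\mathbb F_0$. For $1\le v\le N-1$, put*

$$n_v=N-v+\Big\lfloor\frac{v-1}r\Big\rfloor\le N-1 .$$

*Under Assumption 2, after $bn_v$ steps of a session, every agent has fewer than $v$ undecoded indices.*

*Proof.* Let $Y$ be the span of the headers of agent $i$ after $bn_v$ steps. Let $U=\{j:e_j\notin Y\}$, and suppose that $u=|U|\ge v$.

An index $j$ belongs to $U$ exactly when some $z\in Y^\perp$ has $z_j\ne0$. The field $\mathbb F$ is infinite, so $Y^\perp$ is not a finite union of proper subspaces. Hence some $z\in Y^\perp$ has support exactly $U$. Scale $z$ so that one of its coordinates is $1$.

Call an agent *aware* if it holds a header $y$ with $y\cdot z\ne0$. The aware set is initially $U$, never shrinks, and never contains $i$ during these steps. It can therefore grow in at most $N-1-u$ of the $n_v$ consecutive windows of length $b$. Let $c\ge n_v-(N-1-u)$ be the number of other windows.

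In each of these $c$ windows, Assumption 2 provides a step at which an aware agent transmits to an unaware one. The receiver stays unaware, so all $r$ transmitted headers are orthogonal to $z$. We obtain $rc$ distinct packets, each satisfying an equation

$$\sum_\alpha\xi_\alpha\,(y_\alpha\cdot z)=0\tag{11}$$

in which some $y_\alpha\cdot z$ is nonzero. For each of these packets, mark one entry $\xi_\alpha$ with $y_\alpha\cdot z\ne0$.

Distinct packets use disjoint sets of entries. The headers $y_\alpha$ in (11) are polynomials in entries from earlier steps. Solving the equations (11) in chronological order therefore expresses every marked entry rationally in the unmarked entries and the coordinates of $z$.

If the table has $J$ entries, then $\mathbb F_0(\xi)$ lies in a field generated over $\mathbb F_0$ by $J-rc+(u-1)$ elements. Since $\mathbb F_0(\xi)$ has transcendence degree $J$, we get $rc\le u-1$. Consequently,

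$$n_v\le N-1-u+\Big\lfloor\frac{u-1}r\Big\rfloor\le N-1-v+\Big\lfloor\frac{v-1}r\Big\rfloor=n_v-1,$$

where the second inequality holds because $u-\lfloor(u-1)/r\rfloor$ is nondecreasing in $u$. This is a contradiction. ∎

Summing the definition of $n_v$ gives

$$\sum_{v=1}^{N-1}n_v\le\Big(1+\frac1r\Big)\frac{N(N-1)}2.\tag{12}$$

**Theorem 8.** *Draw the entries of $\xi$ once, independently and uniformly from $(0,1)$, and run Algorithm 2 in exact arithmetic. Each message contains at most $gr$ pdfs, each with a header of $N$ scalars. With probability one, simultaneously for all likelihoods and networks satisfying Assumptions 1 and 2,*

$$\max_iD_{L_1}(\mathcal T_k^i,\mathcal L_k^C)\le2\tanh\frac{CM}2\quad\text{for all }k\ge1+L,\qquad C=1+\frac1r+\frac2g .$$

*In particular, if $\Delta\le\Delta_{\rm opt}/C$, the error is at most $\delta$ from time $1+b(N-1)$ onward.*

*Proof.* There are countably many nonzero polynomials over $\mathbb Q$, and each vanishes on a null set. The entries of $\xi$ are therefore almost surely algebraically independent, and Lemma 7 applies to every session on every admissible network.

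Fix $i$ and $k\ge1+L$. The first session is completely decoded, because $bn_1=L$, so all ages are defined. For $1\le v\le N-1$, consider the last session that starts no later than $k-bn_v$. It starts no earlier than $k-bn_v-T+1$, and fewer than $v$ of its likelihoods remain undecoded. Hence the $v$th largest age is at most $bn_v+T-1$. The smallest age is zero.

Using (12) and $T-1\le L/g$, we obtain

$$\sum_j\tau_j\le b\sum_vn_v+(N-1)(T-1)\le C\,\frac{bN(N-1)}2 .$$

The result follows from (9). ∎

One pdf per message gives $C=4$. With at most $m$ pdfs, the choice $g=r=\lfloor\sqrt m\rfloor$ gives $C=1+3/\lfloor\sqrt m\rfloor$. By Theorem 6, no algorithm achieves $C<1$.

**Remark 3.** The guarantee for Algorithm 2 does not involve $\gamma$ or $\mathfrak D_1$. In exchange, the agents need labels, a common clock, the values of $N$ and $b$, and storage for the packets of active sessions. We do not bound the conditioning of decoding over the reals.

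**Remark 4.** Multiplying two pdfs by a common prior and renormalizing does not increase $d_H$. All our upper bounds therefore also hold for the posteriors obtained by updating the same prior with $\mathcal T_k^i$ and with $\mathcal L_k^C$. We make no claim about the accumulation of error through different priors.

### 4.3 Robustness to Finite Precision

On a finite grid, a step of order $\Delta_{\rm opt}$ can be achieved without sending real numbers. We combine delta modulation with coding over a large finite field. Large fields were also used for derandomization by Haeupler and Karger (2011).

**Corollary 9.** *Let $\mathcal X$ be a grid of $K$ points, let Assumptions 1 and 2 hold, and let the agents know $\epsilon$. There is a deterministic algorithm with messages of $gr\,(K+O(bN^4))$ bits whose error is at most $2\tanh(C'M/2)$ after a finite time depending on the initial likelihoods. Here*

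$$C'=\Big(1+\frac1T\Big)\Big(1+\frac1r\Big)+\frac{6T+2}{bN},$$

*which tends to $1+1/r+6/g$ as $N\to\infty$.*

*Proof.* **Step 1.** Apply Lemma 7 over the rational function field $\mathbb F_2(\xi)$. Its conclusion depends only on the ranks of the agents' header matrices, with or without one unit vector appended. Over all graph sequences, agents and steps, there are at most $2^{N^2L}N(N+1)L$ such matrices. Each rank is witnessed by a nonzero minor of degree at most $NL$.

The product of these minors is a nonzero polynomial of degree less than $2^\omega$, for some integer $\omega=O(bN^3)$. It is therefore nonzero at some table with entries in $\mathbb F_{2^\omega}$. This table preserves all the ranks, so the conclusion of Lemma 7 holds for it.

**Step 2.** Put $q=(T+1)\epsilon$. Agent $j$ keeps a function $\hat\ell^j$ on the grid, initially zero. At the start $s$ of each session, it adds $+q$ at the points where $\log\mathcal L_s^j\ge\hat\ell^j$ and $-q$ elsewhere. The $K$ signs, packed into $\lceil K/\omega\rceil$ field elements, are its payload for that session. Payloads are combined with the same coefficients as headers, so a packet has at most $K+(N+1)\omega$ bits. Including the sender's label gives the stated message size.

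If the absolute error at a point is $a$ after one update, it is at most $\max\{q,\ a+T\epsilon-q\}=\max\{q,\ a-\epsilon\}$ after the next. It is thus eventually at most $q$ after every update. From then on,

$$|\log\mathcal L_k^j-\hat\ell^j|\le q+(T-1)\epsilon=2T\epsilon .$$

**Step 3.** Agent $i$ adds $\log\mathcal L_k^i$ to $q$ times the sum of all sign vectors that it has decoded from other agents. It exponentiates and normalizes the result.

By Step 1, at most $bn_v/T+1$ sessions have $v$ or more undecoded indices. Hence at most $\sum_v(bn_v/T+1)$ sign vectors are missing. Before normalization, the log-estimate differs from $\sum_j\log\mathcal L_k^j$ by at most

$$2T\epsilon(N-1)+q\sum_v\Big(\frac{bn_v}T+1\Big)\le C'M,$$

where we used (12). Lemma 1 completes the proof. ∎

For $g=r=1$, one bit per grid point and per step, plus a header, supports the step $\Delta_{\rm opt}/(8+O(1/N))$. The header is negligible only on grids with $K\gg bN^4$.

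## 5. Numerical Example

The table evaluates the formulas for $N=50$, $b=1$, $\gamma=0.1$ and $\delta=0.1$. The entries are rounded worst-case guarantees, not simulation results.

| Method | Pdfs per message | $\Delta\theta_L$ |
|---|---|---|
| Algorithm 1, by (1) with the closed-form bound on $\sigma_m$ | 1 | $6.0\times10^{-10}$ |
| Algorithm 1, by (1) with the true $\sigma_m$ of the path | 1 | $5.3\times10^{-8}$ |
| Algorithm 1, exact threshold (6), bracketed by (3) | 1 | $3.2\times10^{-7}$ to $6.4\times10^{-7}$ |
| Algorithm 2, $g=r=1$ | 1 | $2.0\times10^{-5}$ |
| Algorithm 2, $g=4$, $r=2$ | 8 | $4.1\times10^{-5}$ |
| Limit (10) for all algorithms | any number | $8.2\times10^{-5}$ |

## 6. Conclusions

For likelihoods with bounded ratios between time steps, we determined the exact worst-case error of the DBF algorithm and the exact minimax error over all algorithms. The corresponding step sizes scale as $\gamma/(bN^3)$ and $1/(bN^2)$. Pooling with generic weights approaches the second limit, including its constant, with a number of pdfs per message that is independent of $N$. Two questions remain open here: whether the excess $O(m^{-1/2})$ is the best possible with $m$ pdfs, and how far the uniform bound on the likelihood ratios can be relaxed.

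## Appendix A. Proof of Lemma 1

We may assume $0<h=d_H(\mathcal P,\mathcal Q)<\infty$. With $a=\inf\mathcal P/\mathcal Q$, the ratio $\mathcal P/\mathcal Q$ lies in $[a,ae^h]$ and has mean one under $\mathcal Q$. Bounding the convex function $|x-1|$ by its chord on this interval gives

$$D_{L_1}(\mathcal P,\mathcal Q)\le\frac{2(1-a)(ae^h-1)}{a(e^h-1)}=\frac{2(e^h+1-ae^h-a^{-1})}{e^h-1}\le\frac{2(e^{h/2}-1)^2}{e^h-1}=2\tanh\frac h4 .\qquad∎$$

## Appendix B. Proof of Lemma 2

Each $\mathcal L_s^j$ gives the intervals total mass $O(Z^{-1/2})$, so its value elsewhere is $1+O(Z^{-1/2})$. The ratio bounds hold on the intervals by hypothesis, and elsewhere for large $Z$. If $\mathfrak D_1=0$, the initial pdfs coincide, so this case is covered too.

The unnormalized product has mass $Z^{N-3/2}w_c\exp\sum_{j,s}\beta_s^ja_s^j(c)$ on $I_c$ and mass $1+o(1)$ outside the intervals. Since $N\ge2$, the intervals dominate. ∎

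## Appendix C. Proof of Lemma 3

For a function $f$ on $\{0,\dots,N\}$ that vanishes at both ends, define

$$(\mathsf Hf)(m)=\gamma f(m-1)+(1-2\gamma)f(m)+\gamma f(m+1),\qquad 0<m<N,$$

and let $\mathsf Hf$ vanish at both ends. Since $\gamma<\frac12$, the operator $\mathsf H$ preserves pointwise order. It commutes with the second difference $(\mathsf H-I)/\gamma$, so it also preserves concavity.

For a probability row vector $p$, let $F_p(m)$ be the sum of its $m$ largest entries minus $m/N$. Then

$$\sum_j|Np_j-1|=2N\max_mF_p(m).\tag{13}$$

Let $W$ be doubly stochastic and satisfy (2). Fix $0<m<N$, and write $p_{(1)}\ge\dots\ge p_{(N)}$ for the sorted entries of $p$. Let $S$ index the $m$ largest entries of $p$, and let $S'$ index those of $pW$.

The vector $x=W\mathbf 1_{S'}$ has entries in $[0,1]$ that sum to $m$. By (2),

$$\sum_{j\notin S}x_j=\sum_{j\in S}(1-x_j)\ge\gamma .$$

It follows that

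$$F_p(m)-F_{pW}(m)=\sum_{j\in S}(1-x_j)p_j-\sum_{j\notin S}x_jp_j\ge\gamma\big(p_{(m)}-p_{(m+1)}\big).$$

Since $p_{(m)}-p_{(m+1)}=2F_p(m)-F_p(m-1)-F_p(m+1)$, this says that $F_{pW}\le\mathsf HF_p$. The same computation with $\gamma=0$ gives $F_{pW'}\le F_p$ for every doubly stochastic $W'$.

Put $G_n=\mathsf H^nF_{e_1^\top}$. Split $\Phi_{k,t}$ into $n=\lfloor t/b\rfloor$ products of length $b$ and a remainder. By induction, $F_p\le G_n$ for every row $p$ of $\Phi_{k,t}$.

For the path, every row vector $p$ satisfies

$$\sum_{j\le m}(pP)_j=\sum_{j\le m}p_j-\gamma(p_m-p_{m+1}).$$

Hence $\sum_{j\le m}P^n[1,j]-m/N=G_n(m)$. The function $G_n$ is concave, so the first row of $P^n$ is nonincreasing. By (13),

$$R_n=2N\max_mG_n(m),\tag{14}$$

and therefore $\rho_{k,t}^i\le R_n$. On the slow path, $\Phi_{k,t}=P^{\lfloor t/b\rfloor}$, which gives equality for $i=1$.

It remains to check the assumptions for the slow path. Each window of length $b$ contains the path exactly once, so Assumption 2 holds and $W=P$. The entries $P[1,1]$, $P[N,N]$ and $P[j,j\pm1]$ are at least $\gamma$. Viewed as edges between rows and columns, they form a single cycle of length $2N$. Suppose that none of them joins the rows $S$ to a column outside $S'$. Then the $2|S|$ edges at $S$ are all the edges at $S'$, which disconnects the cycle. This contradiction proves (2). ∎

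## Appendix D. Proof of Lemma 4

Put $\bar G_n(m)=G_n(m)+G_n(N-m)$ and $m_0=\lfloor N/2\rfloor$. Then $\bar G_n=\mathsf H^n\bar G_0$, where $\bar G_0(m)=1$ for $0<m<N$. The function $\bar G_n$ is concave and symmetric, so it is largest at $m_0$. Since $G_n\ge0$, (14) gives

$$N\bar G_n(m_0)\le R_n\le2N\bar G_n(m_0).\tag{15}$$

The function $\varphi(m)=\sin(\pi m/N)$ satisfies $\mathsf H\varphi=\lambda\varphi$. Moreover, $\sum_m\varphi(m)^2=N/2$ and $\sum_m\varphi(m)=\cot\frac\pi{2N}\le2N/\pi$. By concavity,

$$\bar G_n(m)\ge\frac{2\min\{m,N-m\}}N\,\bar G_n(m_0)\ge\frac2\pi\,\varphi(m)\,\bar G_n(m_0).$$

The operator $\mathsf H$ is symmetric, so

$$\frac N\pi\bar G_n(m_0)\le\sum_m\varphi(m)\bar G_n(m)=\lambda^n\sum_m\varphi(m)\le\frac{2N}\pi\lambda^n .$$

Together with (15), this gives $R_n\le4N\lambda^n$.

Consequently, $f=\sum_n\bar G_n$ converges and solves $(I-\mathsf H)f=\bar G_0$. The unique solution that vanishes at both ends is $f(m)=m(N-m)/(2\gamma)$. Thus $f(m_0)=\lfloor N^2/4\rfloor/(2\gamma)$, and summing (15) over $n$ gives (3). ∎
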